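\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{Normal Approximation for Radial Distributions:\\ Exact Conditions and the Best Possible Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_d$ be the norm of a random vector in $\R^{d+1}$ with density proportional to $\psi(|x|)$, where the shape function $\psi$ is fixed. Arias-Castro and Pu proved that $U_d$ is asymptotically normal under smoothness and monotonicity assumptions. For merely measurable $\psi$, we give a necessary and sufficient condition for normal approximation at a prescribed rate. The condition involves $\psi$ only within one standard deviation of the center. We then determine how fast the convergence can be. If $U_d$ has bounded coefficient of variation, its distance to the normal family is never $o(1/d)$, and $\exp(-u^3)$ is optimal, constant included. Likewise, $\exp(-u^\beta)$ is optimal among shape functions with tail exponent $\beta$. We also give the exact condition for concentration in the monotone setting, which corrects an earlier statement.
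\end{abstract}

\section{Introduction}\label{sec:intro}

Radial and elliptical models reduce a multivariate density to a function of one variable, which makes them attractive for classification and clustering. All the information about that function lies in the magnitudes of the observations. In high dimensions the magnitudes tend to look normal, whatever the function. To know what such a model adds to a Gaussian one, we need to know when this happens and with what accuracy.

We use the framework of \citet{AP}. A {\em shape function} is a measurable $\psi:\R_+\to\R_+$ such that
\[
0<1/c_d:=\int_0^\infty u^d\psi(u)\dd u<\infty\qquad\text{for all integers } d\ge1 .
\]
Let $X_d\in\R^{d+1}$ have density proportional to $\psi(|x|)$. Its magnitude $U_d=|X_d|$ has density $c_du^d\psi(u)$, and $P_d$ denotes the law of $U_d$. When it makes sense, we write $\Lambda=-\log\psi$ and $L(u)=u\Lambda'(u)$.

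\citet{SE} proved that $U_d$ concentrates when $uL'(u)\to\infty$. \citet[Theorem~4]{AP} obtained a normal limit, without a rate, when $L$ is increasing and satisfies growth and differentiability conditions. Related limit theorems are known for exponential families \citep{FY,BKR93,BKR99,BKR03}. A comparison with this literature is deferred to Section~\ref{sec:discussion}.

We go further in two ways. First, we replace the assumptions of the normal limit theorem by a local condition that is necessary and sufficient, and that also gives the order of the error. No smoothness, positivity or monotonicity is required. Second, we find the best possible error. Let $\delta_d$ be the total variation distance from $P_d$ to the family of normal laws. If the coefficient of variation of $U_d$ is bounded, then
\begin{equation}\label{main}
\limsup_{d\to\infty} d\,\delta_d\ \ge\ \frac{\kappa_4}{36},
\qquad
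\limsup_{d\to\infty}\sqrt d\,\delta_d\ \ge\ \kappa_3\,\frac{|3-\beta|}{6\sqrt\beta}.
\end{equation}
Here $\beta$ is any tail exponent of $\psi$, and $\kappa_3,\kappa_4>0$ are the absolute constants defined in \eqref{kappa}. The first bound is attained by $\exp(-u^3)$ and the second by $\exp(-u^\beta)$. When $\psi(u)=\exp(-u^3)$, the variable $U_d$ is the cube root of a gamma variable. So the classical approximation of \citet{WH} is extremal among all these shape functions.

Section~\ref{sec:general} treats an arbitrary shape function and gives the conditions for convergence (Theorems~\ref{thm:prob} and~\ref{thm:weak}). Section~\ref{sec:fast} proves \eqref{main} and its sharpness (Theorems~\ref{thm:lower} and~\ref{thm:sharp}). Section~\ref{sec:discussion} covers earlier work and statistical consequences.

\section{The case of an arbitrary shape function}\label{sec:general}

Let $u_*\in(0,\infty]$ be the upper end of the support of $P_1$. Compact and non-compact supports are handled together. The letters $c,C$ denote positive constants that do not depend on $d$. If $x<x'<u_*$, then
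\begin{equation}\label{bottom}
P_d([0,x])\le \frac{(x/x')^{d-1}}{P_1((x',\infty))}=O(e^{-cd}),
\end{equation}
so $U_d\to u_*$ in probability.

Put $\mu_d=\E U_d=c_d/c_{d+1}$, and note that $\E U_d^2=\mu_d\mu_{d+1}$. Some statements assume that the coefficient of variation is bounded:
\begin{equation}\label{V}
\E U_d^2=O(\mu_d^2).
\end{equation}
This always holds when $u_*<\infty$. Example~\ref{exa:lacunary} shows what it excludes.

\subsection{Convergence in probability}

We say that $U_d$ {\em concentrates} if $U_d/b_d\to1$ in probability for some constants $b_d>0$.

\begin{prp}\label{prp:moment}
We have $\mu_{d+1}\sim\mu_d$ if and only if $U_d$ concentrates and \eqref{V} holds. In that case the total variation distance between $P_d$ and $P_{d+1}$ tends to zero.
\end{prp}

\begin{proof}
If $\mu_{d+1}\sim\mu_d$, then $U_d/\mu_d$ has variance tending to zero. Conversely, under \eqref{V} the variables $U_d/\mu_d$ are uniformly integrable with mean one. If they also concentrate, they converge to $1$ in $L^1$. Since $P_{d+1}$ has density $u/\mu_d$ with respect to $P_d$, the distance between the two laws tends to zero. Thus $U_{d+1}/\mu_d\to1$ in probability, and $\mu_{d+1}\sim\mu_d$.
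\end{proof}

When $L$ is monotone, concentration can be read directly from $L$.

\begin{thm}\label{thm:prob}
Suppose that, on some half-line $[u_0,\infty)$, the function $\Lambda$ is locally absolutely continuous and $L$ is nondecreasing. Then $U_d$ concentrates if and only if
\begin{equation}\label{Lcond}
L(tu)-L(u)\to\infty\quad\text{as }u\to\infty,\quad\text{for every }t>1.
\end{equation}
In that case \eqref{V} holds, and $U_d/u_d\to1$ in probability, where $u_d=\inf\{u\ge u_0:L(u)\ge d\}$.
\end{thm}

\begin{exa}\label{exa:counter}
Let $L$ interpolate linearly the values $L(4^n)=4^n$ and $L(2\cdot4^n)=4^n+1$, $n\ge0$. Set $\psi=1$ on $[0,1]$ and $\psi(u)=\exp(-\int_1^uL(v)v^{-1}\dd v)$ for $u\ge1$. Then $L$ is continuous and strictly increasing, and $L(u)\ge u/4$. But \eqref{Lcond} fails, so $U_d$ does not concentrate.
\end{exa}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Finiteness of the moments forces $L(u)\to\infty$, and clearly $u_d\to\infty$. The density $f_d$ of $Y_d=\log U_d$ satisfies $(\log f_d)'(y)=d+1-L(e^y)$ for almost every $y\ge\log u_0$. Fix $\eps>0$.

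\smallskip\noindent{\em Sufficiency.} We have $L(u_de^{-\eps/2})<d\le L(u_de^{\eps/2})$, so \eqref{Lcond} gives
\[
K_d:=\min\{L(u_de^{\eps})-d-1,\ d+1-L(u_de^{-\eps})\}\to\infty .
\]
Now $f_d(y+\eps)\le e^{-\eps K_d}f_d(y)$ for $y\ge\log u_d+\eps$. Also $f_d(y-\eps)\le e^{-\eps K_d}f_d(y)$ for $\log u_0+\eps\le y\le\log u_d-\eps$. Integrating and using \eqref{bottom}, we get $\P(|Y_d-\log u_d|>2\eps)\to0$.

Moreover, $K_d\ge0$ implies $u_{d+1}\le u_de^\eps$, so $u_{d+1}\sim u_d$. Concentration gives $\mu_d\ge(1-o(1))u_d$ and $1/\mu_d=\E(1/U_{d+1})\ge(1-o(1))/u_{d+1}$. Hence $\mu_d\sim u_d\sim\mu_{d+1}$, which implies \eqref{V}.

\smallskip\noindent{\em Necessity.} Suppose $U_d/b_d\to1$ in probability, so that $b_d\to\infty$. With $K=L(b_de^{3\eps})-d-1$, monotonicity of $L$ gives
\[
\P(\eps\le Y_d-\log b_d\le3\eps)\ge e^{-2\eps K}\,\P(|Y_d-\log b_d|\le\eps).
\]
Therefore $L(b_de^{3\eps})-d\to\infty$, and symmetrically $d-L(b_de^{-3\eps})\to\infty$. Given a large $u$, take $d=\lfloor L(u)\rfloor$. Then $u>b_de^{-3\eps}$, and so $L(ue^{6\eps})-L(u)\ge L(b_de^{3\eps})-d-1\to\infty$.
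\end{proof}

\subsection{Convergence in distribution}\label{sec:weak}

From now on $\cA$ is either the class of Borel subsets of $\R$ or the class of intervals. Every statement holds for both choices. For an interval $I$, set
\[
\|f\|_I=\sup_{A\in\cA}\Big|\int_{A\cap I}f\Big|,\qquad \|f\|=\|f\|_\R .
\]
For a difference of probability densities, the first choice gives the total variation distance. The second gives the Kolmogorov distance up to a factor of $2$. If $I$ is bounded and $g$ is $C^1$, writing $g$ as its value at the left endpoint plus the integral of $g'$ shows that
\begin{equation}\label{mult}
\|gf\|_I\le\Big(\sup_I|g|+\int_I|g'|\Big)\|f\|_I .
\end{equation}

A {\em normalization} is a pair of positive sequences $(b_d,a_d)$, and we put $\sigma_d=a_d/b_d$. It is {\em regular} if
\begin{equation}\label{regular}
b_d\to u_*,\qquad \sigma_d\to0,\qquad a_{d+1}/a_d\to1,\qquad (b_{d+1}-b_d)/a_d\to0 .
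\end{equation}
Let $p_d$ be the density of $(U_d-b_d)/a_d$ and $\phi$ the standard normal density, and extend $\psi$ by zero to the negative half-line. We compare the global error $\Delta_d$ with a local error $\eps_d$:
\[
\Delta_d=\|p_d-\phi\|,\qquad
\eps_d=\inf_{B>0}\big\|B(1+\sigma_dz)^d\,\psi(b_d+a_dz)\,e^{z^2/2}-1\big\|_{[-1,1]} .
\]
The local error depends only on the values of $\psi$ in $[b_d-a_d,b_d+a_d]$, and it does not involve $c_d$.

Under \eqref{V}, nothing is lost by considering only regular normalizations.

\begin{prp}\label{prp:regular}
If \eqref{V} holds and $\Delta_d\to0$, then the normalization is regular.
\end{prp}

\begin{proof}
Since $U_d\ge0$, we have $\int_{-\infty}^{-1/\sigma_d}\phi\le\Delta_d$, so $\sigma_d\to0$. Then $U_d/b_d\to1$ in probability, and $b_d\to u_*$ by \eqref{bottom}. By Proposition~\ref{prp:moment}, $(U_{d+1}-b_d)/a_d$ is also asymptotically standard normal. Convergence of types gives the last two conditions in \eqref{regular}.
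\end{proof}

A {\em rate} is a positive nonincreasing sequence $r_d\to0$ with $r_d=O(r_{2d})$. For every rate there is $\alpha\ge1$ such that
\begin{equation}\label{doubling}
r_k\le C(d/k)^\alpha r_d,\qquad 1\le k\le d .
\end{equation}
In the next two propositions we assume that the normalization is regular and that, for some rate $r_d$ and constants $B_d>0$,
\begin{equation}\label{H}
w_d(z):=B_d(1+\sigma_dz)^d\psi(b_d+a_dz)e^{z^2/2}-1\quad\text{satisfies}\quad\|w_d\|_{[-1,1]}=O(r_d).
\end{equation}

The argument rests on the fact that different dimensions share the same $\psi$. Put
\[
V_d(u)=\log B_d+d\log(u/b_d)+\frac{(u-b_d)^2}{2a_d^2},
\]
so that $1+w_d(z)=\psi(u)e^{V_d(u)}$ at $u=b_d+a_dz>0$. For a second dimension $k$, write
\[
\sigma=\sigma_d,\qquad t=(k-d)\sigma,\qquad s=(b_k-b_d)/a_d,\qquad \rho=a_d/a_k,
\]
and let $Q(z)=(V_k-V_d)(b_d+a_dz)$. Then
\begin{equation}\label{identity}
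1+w_k(\rho(z-s))=e^{Q(z)}(1+w_d(z)).
\end{equation}
Up to a constant, $Q(z)$ equals $(k-d)\log(1+\sigma z)+\frac12\rho^2(z-s)^2-\frac12z^2$. With $\ell_\sigma(z)=3\int_0^zx^2(1+\sigma x)^{-1}\dd x$, we therefore have, exactly,
\begin{equation}\label{q}
Q=q_0+q_1z+q_2z^2+q_3\ell_\sigma,\qquad
q_1=t-\rho^2s,\quad q_2=\frac{\rho^2-1-t\sigma}2,\quad q_3=\frac{t\sigma^2}3 .
\end{equation}
As $\sigma\to0$, $\ell_\sigma(z)\to z^3$ in $C^1$ on bounded intervals.

\begin{prp}\label{prp:compare}
Uniformly over $0\le k-d\le1/(4\sigma_d)$, the coefficients $q_0,q_1,q_2,q_3$ are $O(r_d)$. Consequently,
\begin{equation}\label{srho}
\rho=1+O(r_d+\sigma_d),\qquad s=t+O(r_d+\sigma_d),\qquad \sigma_d^2=O(r_d).
\end{equation}
\end{prp}

\begin{proof}
Let $d$ be large, and suppose for the moment that
\begin{equation}\label{apriori}
|s|\le1/2,\qquad 1/2\le\rho\le2 .
\end{equation}
Then $q_1,q_2,q_3$ are bounded. For $z\in I=[s-\frac12,s+\frac12]$, both $z$ and $\rho(z-s)$ lie in $[-1,1]$. So the nonnegative functions $1+w_d$ and $1+w_k(\rho(\cdot-s))$ both have integral $1+O(r_d)$ over $I$. By \eqref{identity}, $q_0$ is bounded as well.

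Now $e^Q-1=w_k(\rho(\cdot-s))-e^Qw_d$, so \eqref{mult} gives $\|e^Q-1\|_I=O(r_d)$. Applying \eqref{mult} again, with $g=Q/(e^Q-1)$, gives $\|Q\|_I=O(r_d)$. By equivalence of norms on cubic polynomials, and because $\ell_\sigma\to z^3$, we have $\|Q\|_I\ge c\max_i|q_i|$ uniformly in $|s|\le1/2$. Hence all $q_i$ are $O(r_d)$, and the first two estimates in \eqref{srho} follow from \eqref{q}.

We now verify \eqref{apriori} by induction on $k$. It is trivial for $k=d$. If it holds for $k$, the estimates just proved, whose constants do not depend on $k$, give $|s|\le1/3$ and $2/3\le\rho\le3/2$. By \eqref{regular}, it then holds for $k+1$.

Finally, the largest allowed $k$ has $t\ge1/5$, so $q_3=O(r_d)$ gives $\sigma_d^2=O(r_d)$.
\end{proof}

We apply this along a chain of dimensions. Fix $h\in(0,1/4]$ and a large $d_0$, and define
\begin{equation}\label{chain}
d_{n+1}=d_n+\lfloor h/\sigma_{d_n}\rfloor,\qquad x_n=b_{d_n},\qquad S_n=[x_n,x_{n+1}).
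\end{equation}
By \eqref{srho},
\begin{equation}\label{step}
\frac{x_{n+1}-x_n}{a_{d_n}}=h+O(r_{d_n}^{1/2}),\qquad
\frac{a_{d_{n+1}}}{a_{d_n}}=1+O(r_{d_n}^{1/2}),\qquad
\frac{\sigma_{d_{n+1}}}{\sigma_{d_n}}=1+O(r_{d_n}^{1/2}).
\end{equation}
In particular $x_n$ increases strictly to $u_*$, and the shells $S_n$ partition $[x_0,u_*)$.

The last estimate gives $1/\sigma_{d_{n+1}}-1/\sigma_{d_n}\le Cr_{d_n}^{1/2}(d_{n+1}-d_n)$. Summing shows that $1/\sigma_{d_n}=o(d_n)$, so eventually $d_{n+1}\le2d_n$. Summing again and using \eqref{doubling}, with $\gamma=1/(2\alpha)$, we get $1/\sigma_{d_n}\le C\sum_{k\le d_n}r_k^\gamma\le Cd_nr_{d_n}^\gamma$. Therefore
\begin{equation}\label{dstep}
d_{n+1}/d_n=1+O(r_{d_n}^\gamma).
\end{equation}

\begin{prp}\label{prp:global}
We have $\Delta_d=O(r_d)$. Moreover, there is $C$ such that, for every $R>0$,
\begin{equation}\label{tails}
\limsup_{d\to\infty}\ r_d^{-1}\big(\|p_d-\phi\|_{(-\infty,-R]}+\|p_d-\phi\|_{[R,\infty)}\big)\le Ce^{-R}.
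\end{equation}
\end{prp}

\begin{proof}
Use the chain with $h=1/4$. Given $d$, define $n$ by $d_n\le d<d_{n+1}$.

\smallskip\noindent{\em Distant shells.} In the coordinate $(u-x_i)/a_{d_i}$, the endpoints of $S_{i-2},\dots,S_{i+1}$ tend to $-\frac12,-\frac14,0,\frac14,\frac12$. By \eqref{H} and \eqref{mult}, the ratios
\[
P_{d_i}(S_{i+1})/P_{d_i}(S_i)\qquad\text{and}\qquad P_{d_i}(S_{i-2})/P_{d_i}(S_{i-1})
\]
both tend to $\int_{1/4}^{1/2}\phi\big/\int_0^{1/4}\phi$. So they are at most some $\lambda<1$ for $i\ge n_0$.

The density of $P_d$ with respect to $P_{d_i}$ is proportional to $u^{d-d_i}$, which is monotone. Hence the first bound persists under $P_d$ when $d\le d_i$, and the second when $d\ge d_i$. It follows that $P_d(S_{n+j})\le\lambda^{|j|-1}$ whenever $n+j\ge n_0$. Also $P_d([0,x_{n_0}])=O(r_d^2)$ by \eqref{bottom} and \eqref{doubling}. Let
\[
J=\lceil 2\log r_d/\log\lambda\rceil .
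\]
Then the shells $S_{n+j}$ with $|j|\le J$ carry $P_d$-mass $1-O(r_d^2)$.

\smallskip\noindent{\em Central shells.} As long as $d_i\ge d/4$, one step of the chain changes $d_i$ and $a_{d_i}$ by factors $1+O(r_d^\gamma)$, by \eqref{step} and \eqref{dstep}. Since $J^2r_d^\gamma\to0$, induction on $|j|$ shows that, uniformly in $|j|\le J+1$,
\[
d_{n+j}\sim d,\qquad a_{d_{n+j}}/a_d=1+O(Jr_d^\gamma),\qquad (x_{n+j}-b_d)/a_d=j/4+O(1).
\]
In particular $n-J\ge n_0$ for large $d$.

Fix $|j|\le J$, and let $I_j=(S_{n+j}-b_d)/a_d$ and $k=d_{n+j}$. Then $V_k-V_d$ is a signed sum of at most $|j|+1$ differences covered by Proposition~\ref{prp:compare}, namely $V_d-V_{d_n}$ and consecutive differences along the chain. In the coordinate attached to any one of these, the points of $S_{n+j}$ are $O(1+|j|)$. Since also $J\sigma_{d_i}\to0$ for the indices involved, \eqref{q} gives
\[
|Q|+|Q'|\le Cr_d(1+|j|)^4=o(1)\qquad\text{on }I_j .
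\]
By \eqref{identity}, $w_d=(e^{-Q}-1)+e^{-Q}w_k(\rho(\cdot-s))$, and $\rho(z-s)\in[0,1]$ for $z\in I_j$. So \eqref{H} and \eqref{mult} give $\|w_d\|_{I_j}\le Cr_d(1+|j|)^4$, and then $\|\phi w_d\|_{I_j}\le Cr_de^{-|j|}$.

\smallskip\noindent{\em Conclusion.} On $I=\bigcup_{|j|\le J}I_j$ we have $p_d=A_d\phi(1+w_d)$ for a constant $A_d$. Both $p_d$ and $\phi$ have mass $O(r_d^2)$ outside $I$. Integrating over $I$ yields $A_d=1+O(r_d)$. Hence $\|p_d-\phi\|_{I_j}\le Cr_de^{-|j|}$, and both claims follow by summing over $j$.
\end{proof}

We can now state the criterion for normal approximation.

\begin{thm}\label{thm:weak}
Let $\psi$ be any shape function and $(b_d,a_d)$ a regular normalization. Then $\Delta_d\to0$ if and only if $\eps_d\to0$. Moreover, for every rate $r_d$,
\[
\Delta_d=O(r_d)\quad\Longleftrightarrow\quad\eps_d=O(r_d).
\]
In particular, under \eqref{V}, some normalization has $\Delta_d\to0$ if and only if some regular normalization has $\eps_d\to0$.
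\end{thm}

\begin{exa}\label{exa:AP}
The hypotheses of \citet[Theorem~4]{AP} include the following: $L$ is increasing, $L(u_d)=d$, and there are $\nu_d,\omega_d\to\infty$ with
\[
|L((1+x)u_d)-d-x\nu_d|\le|x|\nu_d/\omega_d\qquad\text{for }x^2\le\omega_d/\nu_d .
\]
Take $b_d=u_d$ and $\sigma_d=\nu_d^{-1/2}$. The inequality gives $1\le u_{d+1}/u_d\le1+2/\nu_d$. Evaluate $L((1+x)u_{d+1})$ at $x=\max(\nu_d,\nu_{d+1})^{-1/2}$, using the inequality for $d$ and for $d+1$. This gives $\nu_{d+1}\sim\nu_d$, so the normalization is regular. For $|z|\le1$,
\[
\log\frac{(1+\sigma_dz)^d\psi(b_d+a_dz)}{\psi(b_d)}=\int_0^{\sigma_dz}\frac{d-L((1+x)u_d)}{1+x}\dd x=-\frac{z^2}2+O(\omega_d^{-1}+\nu_d^{-1/2}).
\]
Their theorem therefore holds in total variation, with error $O(r_d)$ for every rate $r_d\ge\omega_d^{-1}+\nu_d^{-1/2}$.
\end{exa}

\begin{exa}
Let $\psi(u)=e^{-u^2/2}\,\mathbb I\{\sin(u^{1+\tau})>0\}$ with $0<\tau\le1$, so that $\Lambda$ is not even finite. Take $b_d=\sqrt d$ and $a_d=1/\sqrt2$, and let $\cA$ be the intervals. Near $b_d$, the indicator alternates on intervals of decreasing lengths, of order $d^{-\tau/2}$. Hence $\eps_d=O(d^{-\tau/2})$. A single gap in the support gives a matching lower bound on $\Delta_d$, so $\Delta_d\asymp d^{-\tau/2}$.
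\end{exa}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Applying \eqref{mult} with $g=1/\phi$ gives $\eps_d\le C\Delta_d$. Conversely, if $\eps_d=O(r_d)$, then \eqref{H} holds for suitable $B_d$, and Proposition~\ref{prp:global} applies. If we only know that $\eps_d\to0$, then
\[
r_d=1/d+\sup_k\,\min(1,k/d)\,\eps_k
\]
is a rate that dominates $\eps_d$, so $\Delta_d\to0$. The last assertion follows from Proposition~\ref{prp:regular}.
\end{proof}

\section{The case of fast convergence}\label{sec:fast}

We now ask how small the error can be when both the shape function and the normalization are chosen freely. Let
\[
\delta_d=\inf_{b\in\R,\ a>0}\ \sup_{A\in\cA}\big|P_d(A)-\mathcal N(b,a^2)(A)\big| .
\]
For $m\in\{3,4\}$, define
\begin{equation}\label{kappa}
\kappa_m=\min\Big\{\|P\phi\|:\ P(z)=z^m+\alpha_2z^2+\alpha_1z+\alpha_0,\ \int P\phi=0\Big\}>0 .
\end{equation}
These constants depend only on the choice of $\cA$. For total variation, $\kappa_3=2\log2/\sqrt{2\pi}$. Indeed, $P=z^3-(2\log2)z$ is a minimizer, because its sign is orthogonal to $\phi$, $z\phi$ and $z^2\phi$.

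Let $T(u)=\int_u^\infty\psi$. If $u_*=\infty$, a {\em tail exponent} of $\psi$ is any limit point in $[0,\infty]$ of
\[
\frac{\log\log(1/T(u))}{\log u},\qquad u\to\infty .
\]
If $u_*<\infty$, the tail exponent is $\infty$ by convention. The function $\exp(-u^\beta)$ has the single tail exponent $\beta$.

\subsection{Lower bounds}

In the next three propositions we assume \eqref{V}, fix $m\in\{3,4\}$, put $r_d=d^{1-m/2}$, and suppose that
\begin{equation}\label{theta}
\theta:=\limsup_{d\to\infty}\delta_d/r_d<\infty .
\end{equation}
Choose a normalization with $\Delta_d\le\delta_d+d^{-2}$ for large $d$. It is regular by Proposition~\ref{prp:regular}. Choose $B_d$ so that $w_d=p_d/\phi-1$. By \eqref{mult}, $\|w_d\|_I=O(r_d)$ for every bounded interval $I$. In particular \eqref{H} holds, and the results of Section~\ref{sec:weak} apply. We write $\nu_d=\sigma_d^{-2}$.

\begin{prp}\label{prp:nu}
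For fixed $h\in(0,1/4]$ and $k=d+\lfloor h/\sigma_d\rfloor$,
\begin{equation}\label{nustep}
\nu_k-\nu_d=(3+o(1))(k-d)+2\nu_dq_2 .
\end{equation}
The lower and upper limits $\beta_-,\beta_+$ of $\nu_d/d$ are positive and finite, and every tail exponent of $\psi$ lies in $[\beta_-,\beta_+]$.
\end{prp}

\begin{proof}
By \eqref{q} and Proposition~\ref{prp:compare},
\[
\nu_k/\nu_d=\rho^2(1+s\sigma)^2=1+3t\sigma+2q_2+o(\sigma).
\]
Since $t\sigma\nu_d=k-d$ and $t\to h$, this is \eqref{nustep}.

Along the chain \eqref{chain}, put $\beta_n=\nu_{d_n}/d_n$ and $\eta_n=1-d_n/d_{n+1}$. By \eqref{step} and \eqref{dstep}, $\eta_n\to0$ and $\beta_{n+1}/\beta_n\to1$. Also $\sum\eta_n=\infty$, because $d_n\to\infty$. Since $q_2=O(d^{-1/2})$, \eqref{nustep} gives
\[
\beta_{n+1}-\beta_n=\eta_n\Big(\frac{\nu_{d_{n+1}}-\nu_{d_n}}{d_{n+1}-d_n}-\beta_n\Big)=\eta_n\big(3-\beta_n+O(\sqrt{\beta_n})+o(1)\big).
\]
For large $n$, this is negative when $\beta_n$ is large and positive when $\beta_n$ is small. So $\beta_n$ stays away from $0$ and $\infty$. By \eqref{srho}, $\nu_d/d\sim\beta_n$ for $d_n\le d<d_{n+1}$. Thus $\beta_\pm$ are the lower and upper limits of $\beta_n$, whatever $h$ is.

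For the tail exponents, take $h=1/4$. We have
\[
\log\frac{x_{n+1}}{x_n}\sim\frac{d_{n+1}-d_n}{\nu_{d_n}}\sim\frac1{\beta_n}\log\frac{d_{n+1}}{d_n}.
\]
Hence $u_*=\infty$, and the limit points of $\log d_n/\log x_n$ lie in $[\beta_-,\beta_+]$.

Let $T_n=\int_{S_n}\psi$. Both $P_{d_n}(S_n)$ and $P_{d_n}(S_{n+2})$ have positive limits, so
\[
c\,(x_{n+2}/x_{n+1})^{d_n}\le T_n/T_{n+2}\le C\,(x_{n+3}/x_n)^{d_n}.
\]
Thus $\log(T_n/T_{n+2})\asymp\sqrt{d_n}\asymp d_{n+2}-d_n$, and summing gives $\log(1/T_n)\asymp d_n$. Since $T(x_n)=\sum_{i\ge n}T_i$, also $\log(1/T(x_n))\asymp d_n$. For $u\in S_n$ we conclude that $\log\log(1/T(u))=\log d_n+O(1)$, while $\log u\sim\log x_n$.
\end{proof}

To obtain exact constants without differentiating $\psi$, we use test functions. Define a seminorm on $C_c^\infty(\R)$ by
\[
N(g)=\limsup_{d\to\infty}\ r_d^{-1}\Big|\int gw_d\Big| .
\]
It is finite by \eqref{mult}. Call $g\in C_c^\infty(\R)$ {\em admissible} if $\int z^jg=0$ for $0\le j<m$ and $\int z^mg=m$.

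\begin{prp}\label{prp:dual}
If $N(g)\ge c$ for every admissible $g$, then $\theta\ge c\kappa_m/m$.
\end{prp}

\begin{proof}
Consider the subspace of test functions whose moments of order less than $m$ vanish. On it, the functional $g\mapsto(c/m)\int z^mg$ is bounded in absolute value by $N$. By the Hahn--Banach theorem, it extends to $C_c^\infty(\R)$ with the same bound. The extension differs from $(c/m)\int z^mg$ by a linear combination of the lower moments. So there is a polynomial $P$ with leading term $(c/m)z^m$ such that
\[
\Big|\int gP\Big|\le N(g)\qquad\text{for all }g\in C_c^\infty(\R).
\]

Take $g=\chi\phi$, where $\chi\in C_c^\infty(\R)$ has values in $[0,1]$ and level sets $\{\chi>y\}$ in $\cA$. Integrating over the levels gives $|\int gw_d|=|\int\chi(p_d-\phi)|\le\Delta_d$, so $|\int\chi P\phi|\le\theta$. Such functions $\chi$ approximate the indicator of any $A\in\cA$ in $L^1(|P|\phi)$. Therefore $\|P\phi\|\le\theta$.

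Next let $\chi$ equal $1$ on $[-R,R]$ and be monotone on either side. Since $\int\chi(p_d-\phi)=-\int(1-\chi)(p_d-\phi)$, \eqref{tails} gives $N(\chi\phi)\le Ce^{-R}$. Letting $R\to\infty$ yields $\int P\phi=0$.

If $m=4$, replace $P$ by its even part, which removes the cubic term and does not increase $\|P\phi\|$. In both cases $mP/c$ now satisfies the constraints in \eqref{kappa}.
\end{proof}

The next proposition splits $q_{m-1}$ into a telescoping term and a term controlled by $N(g)$. For admissible $g$, let
\[
G(z)=\int_z^\infty g,\qquad \xi_d=\int Gw_d .
\]
Then $G\in C_c^\infty(\R)$, so $\xi_d=O(r_d)$. Integration by parts gives $\int z^jG=0$ for $j<m-1$ and $\int z^{m-1}G=1$.

\begin{prp}\label{prp:telescope}
Let $g$ be admissible. There is $C$ such that, for every fixed $h\in(0,1/4]$ and $k=d+\lfloor h/\sigma_d\rfloor$,
\[
|q_{m-1}-(\xi_k-\xi_d)|\le\big(hN(g)+Ch^2+o(1)\big)r_d .
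\]
\end{prp}

\begin{proof}
Rewrite \eqref{identity} as
\[
w_k(\rho(z-s))=w_d+Q+(e^Q-1-Q)+(e^Q-1)w_d ,
\]
and integrate against $G$. On the support of $G$, both $Q$ and $Q'$ are $O(r_d)$, so the last two terms contribute $O(r_d^2)$.

We have $\int GQ=q_{m-1}+o(r_d)$. For $m=4$, this is because $\int G\ell_\sigma\to1$. For $m=3$, it is because $q_3=O(1/d)$ by Proposition~\ref{prp:nu}.

The left side contributes $\int\rho^{-1}G(s+y/\rho)w_k(y)\dd y$. Since $s\to h$ and $\rho\to1$,
\[
\rho^{-1}G(s+y/\rho)=G(y)-hg(y)+O(h^2)+o(1)
\]
in $C^1$, with supports in a bounded interval that does not depend on $h$. By \eqref{mult}, this contribution is $\xi_k-h\int gw_k+O(h^2r_d)+o(r_d)$. Since $r_k\le r_d$, the claim follows.
\end{proof}

These propositions lead to our main result.

\begin{thm}\label{thm:lower}
Let $\psi$ be a shape function that satisfies \eqref{V}.
\begin{enumerate}
\item[(a)] For every tail exponent $\beta$ of $\psi$,
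\[
\limsup_{d\to\infty}\sqrt d\,\delta_d\ge\kappa_3\,\frac{|3-\beta|}{6\sqrt\beta},
\]
where the right side is $\infty$ if $\beta\in\{0,\infty\}$.
\item[(b)] Whatever the tail, $\ \limsup_{d\to\infty}d\,\delta_d\ge\kappa_4/36$.
\end{enumerate}
\end{thm}

Assumption \eqref{V} can be omitted in the setting of Theorem~\ref{thm:prob}, because $\delta_d\to0$ implies concentration, which there implies \eqref{V}. Since \eqref{V} also holds for compact supports, the theorem covers all the shape functions considered by \citet{AP} and all log-concave ones.

If $U_d$ is standardized by its own mean and standard deviation, then $\Delta_d\to0$ forces $\sigma_d\to0$, which implies \eqref{V}. With that normalization, {\em both bounds hold for $\Delta_d$ and every shape function}. For $\delta_d$, some assumption is needed.

\begin{exa}\label{exa:lacunary}
Let $\zeta_k\le1/2$ decrease to zero as fast as we like. Put $v_1=\pi_1=1$, $v_{k+1}=2v_k/\zeta_k^2$ and $\pi_{k+1}=2\pi_kv_k/\zeta_k$. Let $f_k$ be a probability density on $[v_k,2v_k]$ within total variation $\zeta_k$ of a normal law, and let $\psi(u)=\sum_k\pi_ku^{-k}f_k(u)$. In $u^d\psi(u)$, the ratio of the mass of term $k$ to that of term $d$ is at most $\prod\zeta_i$, the product being over $\min(k,d)\le i<\max(k,d)$. So $\psi$ is a shape function, and $\delta_d\le5\zeta_{d-1}$ for $d\ge2$.
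\end{exa}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $m=3$ for (a) and $m=4$ for (b), and we may assume \eqref{theta}. Fix an admissible $g$ and $h\in(0,1/4]$. Let $d=d_n$ and $k=d_{n+1}$ be consecutive terms of the chain \eqref{chain}. We keep the notation $\beta_n,\eta_n$ from the proof of Proposition~\ref{prp:nu}.

\smallskip\noindent{\em Part (a).} We absorb the telescoping term by setting $\tilde\nu_d=\nu_d(1-2\xi_d)$. By Proposition~\ref{prp:nu}, $\nu_k-\nu_d=O(k-d)$, and so
\begin{align*}
\tilde\nu_k-\tilde\nu_d&=(\nu_k-\nu_d)(1-2\xi_k)-2\nu_d(\xi_k-\xi_d)\\
&=(3+o(1))(k-d)+2\nu_d\big(q_2-(\xi_k-\xi_d)\big).
\end{align*}
Let $\tilde\beta_n=\tilde\nu_{d_n}/d_n$, so that $\tilde\beta_n\sim\beta_n$. Let $\tau=2N(g)+2Ch$, with $C$ from Proposition~\ref{prp:telescope}. Since $k-d\sim h\sqrt{\nu_d}$, that proposition gives
\[
\tilde\beta_{n+1}-\tilde\beta_n=\eta_n(3-\tilde\beta_n+e_n),\qquad |e_n|\le\tau\tilde\beta_n^{1/2}+o(1).
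\]

The set $D=\{x>0:|3-x|\le\tau\sqrt x\}$ is a compact interval containing $3$. Fix a neighborhood of $D$. For large $n$, whenever $\tilde\beta_n$ lies outside it, the next step moves toward $D$ by at least $c\eta_n$. The steps tend to zero and $\sum\eta_n=\infty$, so the distance from $\tilde\beta_n$ to $D$ tends to zero. Hence $[\beta_-,\beta_+]\subset D$.

By Proposition~\ref{prp:nu}, every tail exponent $\beta$ lies in $D$. In particular it is positive and finite. Letting $h\to0$ gives $N(g)\ge|3-\beta|/(2\sqrt\beta)$. Since $g$ was arbitrary, Proposition~\ref{prp:dual} proves (a).

\smallskip\noindent{\em Part (b).} Now $q_2=O(1/d)$, so $\nu_dq_2=O(1)$. Summing \eqref{nustep} along the chain gives $\nu_d\sim3d$. Therefore
\[
q_3=\frac{t}{3\nu_d}=\frac{h/9+o(1)}d .
\]
Multiply the inequality of Proposition~\ref{prp:telescope} by $d$, and note that $(k-d)\xi_k\to0$. We obtain
\[
h/9\le d_{n+1}\xi_{d_{n+1}}-d_n\xi_{d_n}+hN(g)+Ch^2+o(1).
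\]
The sequence $d_n\xi_{d_n}$ is bounded, so averaging over $n$ gives $1/9\le N(g)+Ch$. Letting $h\to0$ and applying Proposition~\ref{prp:dual} gives $\theta\ge\kappa_4/36$.
\end{proof}

\subsection{Sharpness}

Both bounds are attained.

\begin{thm}\label{thm:sharp}
Let $\psi(u)=\exp(-u^\beta)$ with $\beta>0$. Then \eqref{V} holds and
\[
\sqrt d\,\delta_d\to\kappa_3\,\frac{|3-\beta|}{6\sqrt\beta}.
\]
If $\beta=3$, then $d\,\delta_d\to\kappa_4/36$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:prob} gives \eqref{V}. The normalization defined by $b_d=(d/\beta)^{1/\beta}$ and $\sigma_d=(\beta d)^{-1/2}$ is regular. Up to a constant,
\[
\log p_d(z)=d\log(1+\sigma_dz)-(d/\beta)(1+\sigma_dz)^\beta .
\]
Taylor's formula gives $p_d=A_d\phi\,(1+e_dz^m+o(e_d))$ uniformly on bounded intervals, where
\[
(m,e_d)=\Big(3,\ \frac{3-\beta}{6\sqrt{\beta d}}\Big)\ \text{ if }\beta\ne3,\qquad
(m,e_d)=\Big(4,\ -\frac1{36d}\Big)\ \text{ if }\beta=3 .
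\]
Thus \eqref{H} holds with $r_d=|e_d|$. Proposition~\ref{prp:global} gives $\Delta_d=O(|e_d|)$, and hence $A_d=1+O(|e_d|)$. By \eqref{tails} and $\int(p_d-\phi)=0$, we get $(A_d-1)/e_d\to-\int x^m\phi(x)\dd x$ and
\[
\Big\|\frac{p_d-\phi}{e_d}-\Big(z^m-\int x^m\phi(x)\dd x\Big)\phi\Big\|\to0 .
\]

In the infimum defining $\delta_d$, only normal densities within $O(|e_d|)$ of $\phi$ matter. These have mean $O(|e_d|)$ and variance $1+O(|e_d|)$. In $L^1$ they equal $\phi\,(1+\alpha_1z+\alpha_2(z^2-1))+O(e_d^2)$ with $\alpha_1,\alpha_2=O(|e_d|)$, and every such pair occurs. Minimizing over the pair gives $\delta_d\sim\kappa_m|e_d|$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The closest work is that of \citet{AP}. Their Theorem~4 is contained in Theorem~\ref{thm:weak}, as Example~\ref{exa:AP} shows. Their Theorem~3 asserts concentration when $L$ is increasing, $M(u)=L(u)/\log u\to\infty$, and
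\[
\limsup_{u\to\infty}\frac{M((1-\eps)u)}{M(u)}\le1\le\liminf_{u\to\infty}\frac{M((1+\eps)u)}{M(u)},\qquad 0<\eps<1 .
\]
This last condition holds for every positive increasing $L$, so Example~\ref{exa:counter} contradicts the statement. The gap is in their displays (30) and (42), where a quantity that is nonnegative only in the limit is multiplied by $d$. Theorem~\ref{thm:prob} gives the exact condition, and its sufficiency half follows their idea of comparing adjacent intervals. The condition $uL'(u)\to\infty$ of \citet{SE} implies \eqref{Lcond}.

The laws of $\log U_d$ belong to a natural exponential family. Asymptotic normality for such families was obtained by \citet{FY} and \citet{BKR93}. For a continuous parameter, \citet{BKR99,BKR03} showed that the only limits are of normal or gamma type, and described the domains of attraction through the Laplace transform. See \citet{Macia} for cumulant criteria in the lattice case. The qualitative part of Theorem~\ref{thm:weak} is a counterpart of these results, stated for $\psi$ itself and for integer $d$, and controlling tails by moving the parameter is a standard device in that subject. Conditions on ratios of consecutive moments arise for the iterated stationary excess transform \citep{HS,JBH}, and we claim no novelty for Proposition~\ref{prp:moment}.

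For a given smooth density, the leading error of the normal approximation is well understood. See \citet{Kat} for the Laplace approximation, and \citet{Smerlak} for a cumulant calculation under exponential tilting. Theorem~\ref{thm:sharp} is a computation of that kind, and the cancellation at $\beta=3$ is due to \citet{WH}. To our knowledge, the new results are the equivalence of rates in Theorem~\ref{thm:weak}, with no regularity of $\psi$, and the sharp lower bounds of Theorem~\ref{thm:lower}. The universal bound has no analogue for $\log U_d$, which is exactly normal when $\psi$ is a lognormal density.

\bigskip
{\em Implications for modeling.}
Theorem~\ref{thm:weak} measures how close a radial law is to an isotropic Gaussian. The total variation distance between two radial laws equals that between their magnitudes. The magnitude under $\mathcal N(0,s_d^2I_{d+1})$ is within $O(d^{-1/2})$ of $\mathcal N(b_d,a_d^2)$, where $b_d=s_d\sqrt d$ and $a_d=s_d/\sqrt2$. Suppose that this normalization is regular and that $r_d\ge d^{-1/2}$ is a rate. Then $X_d$ is within $O(r_d)$ of $\mathcal N(0,s_d^2I_{d+1})$ in total variation if and only if $\eps_d=O(r_d)$, with $\cA$ the Borel sets. In that case no test based on $o(1/r_d)$ observations can separate the two models.

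Theorem~\ref{thm:lower} sets a limit on treating the magnitudes as normal. The empirical law of $n$ magnitudes is within $O_P(n^{-1/2})$ of $P_d$, uniformly over intervals and whatever $P_d$ is. So for every shape function satisfying \eqref{V}, there is an infinite sequence of dimensions along which $n\gg d^2$ observations suffice to reject the whole normal family for the magnitudes. Unless $3$ is the only tail exponent of $\psi$, $n\gg d$ observations suffice.

{\small
\begin{thebibliography}{99}

\bibitem[Arias-Castro and Pu(2016)]{AP}
Arias-Castro, E. and X.~Pu (2016).
Concentration of measure for radial distributions and consequences for statistical modeling. arXiv:1607.07549.

\bibitem[Balkema et~al.(1993)]{BKR93}
Balkema, A.~A., C.~Kl\"uppelberg, and S.~I. Resnick (1993).
Densities with Gaussian tails. {\em Proc. London Math. Soc. (3)\/} 66, 568--588.

\bibitem[Balkema et~al.(1999)]{BKR99}
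Balkema, A.~A., C.~Kl\"uppelberg, and S.~I. Resnick (1999).
Limit laws for exponential families. {\em Bernoulli\/} 5, 951--968.

\bibitem[Balkema et~al.(2003)]{BKR03}
Balkema, A.~A., C.~Kl\"uppelberg, and S.~I. Resnick (2003).
Domains of attraction for exponential families. {\em Stochastic Process. Appl.\/} 107, 83--103.

\bibitem[Feigin and Yashchin(1983)]{FY}
Feigin, P.~D. and E.~Yashchin (1983).
On a strong Tauberian result. {\em Z. Wahrsch. Verw. Gebiete\/} 65, 35--48.

\bibitem[Harkness and Shantaram(1969)]{HS}
Harkness, W.~L. and R.~Shantaram (1969).
Convergence of a sequence of transformations of distribution functions. {\em Pacific J. Math.\/} 31, 403--415.

\bibitem[Jedidi et~al.(2024)]{JBH}
Jedidi, W., F.~Bouzeffour, and N.~Harthi (2024).
Contribution to an open problem of Harkness and Shantaram. {\em Math. Methods Appl. Sci.\/} 47(13).

\bibitem[Katsevich(2023)]{Kat}
Katsevich, A. (2023).
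The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

\bibitem[Maci\'a(2025)]{Macia}
Maci\'a, V.~J. (2025).
Some Gaussianity criteria for Khinchin families. arXiv:2501.04375.

\bibitem[Sherlock and Elton(2012)]{SE}
Sherlock, C. and D.~Elton (2012).
A class of spherical and elliptical distributions with Gaussian-like limit properties. {\em J. Probab. Stat.\/} 2012.

\bibitem[Smerlak(2016)]{Smerlak}
Smerlak, M. (2016).
Minimum relative entropy distributions with a large mean are Gaussian. arXiv:1605.08259.

\bibitem[Wilson and Hilferty(1931)]{WH}
Wilson, E.~B. and M.~M. Hilferty (1931).
The distribution of chi-square. {\em Proc. Natl. Acad. Sci. USA\/} 17, 684--688.

\end{thebibliography}
}

\end{document}
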